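\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\newtheorem{prb}[thm]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fm}[1]{\langle #1\rangle}
\newcommand{\spn}{\operatorname{span}_{\R}}

\begin{document}

\title{Necessary and Sufficient Conditions for Strong Structural
Controllability of Colored Structured Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A colored structured system is a family of linear systems in which each entry
of the system matrices is zero, nonzero or arbitrary, and entries of the same
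color are equal. Jia, Trentelman, Charalampidis and Camlibel gave a sufficient
graph-theoretic condition for all members of such a family to be controllable.
They asked for an exact condition and for algorithms. We prove that all members
are controllable if and only if a new color change rule colors all state
vertices of the system graph after finitely many elementary operations. The
resulting graph may be large. We also give a test that accepts every system
satisfying the earlier condition and runs in polynomial time if the number of
colors that do not fill a submatrix is bounded. The test is exact if this
number is zero, if the diagonal entries are arbitrary and independent, or if
there is at most one equality constraint. Finally, we show that the problem is
coNP-complete under any fixed bound of at least two on the number of equality
constraints. Without such a bound it is complete for the universal theory of
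the reals, even if only one color is repeated.
\end{abstract}

\begin{IEEEkeywords}
Strong structural controllability, Colored graphs, Zero forcing,
Computational complexity
\end{IEEEkeywords}

\section{Introduction}
Whether a given linear time-invariant system
\[
\dot x=Ax+Bu
\]
is controllable is settled by the rank tests of Kalman and Hautus \cite{TSH}.
In many applications one knows only which entries of $A$ and $B$ vanish.
Mayeda and Yamada \cite{MY} called such a structure \emph{strongly structurally
controllable} if every system having it is controllable. This property was
later characterized by the color change rule of zero forcing
\cite{AIM,MZC,TD}. In \cite{JWTC} the characterization was extended to
structures that also have arbitrary entries, which may or may not vanish.

These results need the entries to be independent. Symmetries and physical laws
often force some of them to be equal, and this can be recorded by giving equal
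entries the same color. Leader/follower networks with colored edges were
studied in \cite{JTBC}. General \emph{colored structured systems} were
introduced by Jia, Trentelman, Charalampidis and Camlibel \cite{JTCC}. Their
main theorem \cite[Theorem 18]{JTCC} guarantees strong structural
controllability if two associated graphs are colorable by a rule based on
perfect matchings. They showed that this condition is not necessary, and left
open both an exact condition and algorithms. We are not aware of a later
solution to either problem.

Some neighboring questions have been answered. For parameters that enter with
rank-one coefficient matrices, \emph{weak} structural controllability was
characterized in \cite{CM,LM}. Deciding whether a general affine family of
systems contains an uncontrollable member is NP-hard \cite{ZXZ}, and rank
problems for matrices of variables are as hard as solving polynomial equations
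\cite{BFS}. These reductions use an unbounded number of repeated parameters.

The present paper makes three contributions.
\begin{enumerate}
\item We give a graph-theoretic condition that is necessary and sufficient for
every colored structured system (Theorem~\ref{t:main}). It combines one color
change rule with three elementary operations that enlarge the graph. We do not
bound the number of operations.
\item We give a test that accepts every system covered by the algebraic or the
graph-theoretic condition of \cite{JTCC} (Theorem~\ref{t:test}). For $n$ states
and $m$ inputs it takes time $(n+m)^{O(\kappa+1)}$, where $\kappa$ counts the
colors that do not fill a submatrix. It is exact if $\kappa=0$, if there is at
most one equality constraint, or if the diagonal entries are arbitrary and
independent, as in the networks of \cite{JTBC}.
\item We show that the problem is coNP-complete under any fixed bound of at
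least two on the number of equality constraints. It is $\forall\R$-complete in
general, even with a single repeated color (Theorem~\ref{t:hard}).
\end{enumerate}

Section~\ref{s:pre} collects the preliminaries and Section~\ref{s:prob} states
the problem. Section~\ref{s:alg} contains an algebraic characterization and the
test. Section~\ref{s:graph} introduces the color change rule and proves the
graph-theoretic characterization. Section~\ref{s:cx} deals with complexity, and
Section~\ref{s:con} concludes.

\section{Preliminaries}\label{s:pre}
We write $e_i$ for the $i$th unit vector and $\ii$ for the imaginary unit. The
real span of a set of complex numbers is denoted by $\spn$. Finitely many
nonzero linear functionals on a real or complex vector space are simultaneously
nonzero at some point. We refer to this fact as \emph{genericity}.

\subsection{Elements of graph theory}
A \emph{signed colored graph} is a finite bipartite graph $G=(X,Y,E)$, possibly
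with parallel edges, in which each edge has a sign and a color. Parallel edges
of the same color and opposite signs are always canceled. A \emph{form} on $Y$
is an integer combination of the symbols $ay$, where $a$ is a color and
$y\in Y$. The edges at a vertex $x\in X$ are described by the form
\[
\fm{x}=\sum_{\text{edges }\{x,y\}}(\text{sign})\,(\text{color})\,y .
\]
A form \emph{occurs} in $G$ if it equals $\fm{x}$ for some $x\in X$.

\subsection{Colored pattern matrices}
A \emph{colored pattern matrix} is a matrix in which each entry is $0$, one of
the \emph{solid} colors $c_1,c_2,\ldots$, or one of the \emph{dashed} colors
$g_1,g_2,\ldots$. In the notation of \cite{JTCC}, solid colors mark the
$\ast$-entries and dashed colors mark the $?$-entries. A \emph{valuation}
assigns a real number to each color, with nonzero numbers for the solid colors.
A \emph{complex valuation} does the same with complex numbers. The pattern has
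\emph{full row rank} if every valuation yields a matrix of full row rank.

\subsection{Real algebra and complexity}
We use two classical results. The first is the real Nullstellensatz with
rational coefficients \cite{St,LPR}.

\begin{prp}\label{p:null}
Let $f_1,\ldots,f_r,h\in\Q[t_1,\ldots,t_\nu]$, and suppose that $h$ vanishes at
all common real zeros of the $f_i$. Then the ideal generated by the $f_i$
contains $h^{2d}+\sum_jq_js_j^2$ for some integer $d\ge0$, positive rationals
$q_j$ and $s_j\in\Q[t_1,\ldots,t_\nu]$.
\end{prp}

The second is Renegar's decision procedure \cite{Re}.

\begin{prp}\label{p:etr}
Consider a Boolean combination of sign conditions on $s$ integer polynomials of
degree at most $d$ in $\nu$ variables, where $s,d\ge2$. Its solvability over
$\R$ can be decided in time polynomial in $(sd)^\nu$ and the length of the
input.
\end{prp}

The class $\exists\R$ consists of the problems that reduce in polynomial time
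to real solvability of a system of polynomial equations with integer
coefficients. Quadratic equations suffice \cite{SS}. The complementary class is
$\forall\R$, and it contains coNP.

\section{Problem formulation}\label{s:prob}
A \emph{colored structured system} $\Sigma$ is given by an $n\times(n+m)$
colored pattern matrix $[A\;\;B]$. We call $\Sigma$ \emph{strongly structurally
controllable}, or briefly \emph{controllable}, if every valuation yields a
controllable pair. We regard the colors as indeterminates and put
\[
\Lambda=\Z[c,g,\lambda],\qquad H=[A-\lambda I\;\;B]\in\Lambda^{n\times(n+m)}.
\]
By the Hautus test, $\Sigma$ is uncontrollable if and only if $z^TH=0$ for some
valuation, some $\lambda\in\C$ and some nonzero $z\in\C^n$.

Two numbers measure the dependence among the entries. A color with $r$ entries
imposes $r-1$ equality constraints, and $\eps(\Sigma)$ denotes the total number
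of these constraints. A color is \emph{rectangular} if its entries fill a
submatrix, that is, if its coefficient matrix is $uv^T$ for $0/1$ vectors $u$
and $v$. A color confined to one row or one column is rectangular. We denote
the number of nonrectangular colors by $\kappa(\Sigma)$, so that
$\kappa(\Sigma)\le\eps(\Sigma)$. Systems with $\kappa(\Sigma)=0$ satisfy the
binary assumption of \cite{LM}.

\begin{example}\label{ex:two}
Let $\Sigma_1$ and $\Sigma_2$ be the single-input systems with
\[
[A\;\;B]=\begin{bmatrix}0&0&c\\ c&g&g\end{bmatrix}
\quad\text{and}\quad
[A\;\;B]=\begin{bmatrix}c_1&c_1&c_2\\0&0&c_2\end{bmatrix},
\]
respectively. Both have $\eps=2$. The color $c$ is not rectangular, so
$\kappa(\Sigma_1)=1$, whereas $\kappa(\Sigma_2)=0$.
\end{example}

\begin{prb}
Characterize the controllable colored structured systems, and determine when
they can be recognized efficiently.
\end{prb}

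\begin{remark}\label{r:old}
Obtain $\bar A$ from $A$ by giving each diagonal entry a new color of its own,
solid if $A_{ii}=0$ and dashed otherwise. By \cite[Theorem 5]{JTCC}, $\Sigma$
is controllable if
\begin{equation}\label{e:old}
[A\;\;B]\text{ and }[\bar A\;\;B]\text{ have full row rank.}
\end{equation}
The graph-theoretic condition of \cite[Theorem 18]{JTCC} implies \eqref{e:old}.
Both systems of Example~\ref{ex:two} violate \eqref{e:old}, since their
patterns $[\bar A\;\;B]$ admit the matrices
\[
\begin{bmatrix}1&0&1\\1&0&1\end{bmatrix}\quad\text{and}\quad
\begin{bmatrix}0&1&1\\0&1&1\end{bmatrix}.
\]
We will see that both are controllable.
\end{remark}

\section{Algebraic conditions for controllability}\label{s:alg}
We start with a characterization by a polynomial identity. It is a routine
consequence of the Nullstellens\"atze and will be needed in
Section~\ref{s:graph}. A \emph{solid monomial} is a product, possibly empty, of
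solid colors.

\begin{prp}\label{p:cert}
The system $\Sigma$ is controllable if and only if
\begin{equation}\label{e:cert}
HR=(\mu^2+s_1^2+\cdots+s_r^2)\,I
\end{equation}
for some matrix $R$ over $\Lambda$, solid monomial $\mu$ and
$s_1,\ldots,s_r\in\Z[c,g]$. If $(A,B)$ is controllable for every complex
valuation, then $HR=w\mu I$ for some such $R$ and $\mu$ and some positive
integer $w$.
\end{prp}

\begin{IEEEproof}
The scalar in \eqref{e:cert} is positive for every valuation, so
\eqref{e:cert} implies controllability.

For the converse, let $U\subseteq\Lambda^n$ be the module spanned by the
columns of $H$. Since $Au=(A-\lambda I)u+\lambda u$, we have $AU\subseteq U$.
Hence $U$ contains the columns of $[B\;\;AB\;\cdots\;A^{n-1}B]$. Each
$n\times n$ submatrix $K$ of this matrix satisfies
$K\operatorname{adj}(K)=\det(K)I$. Therefore $\sigma e_i\in U$ for all $i$ and
all $\sigma$ in the ideal $\mathcal J\subseteq\Z[c,g]$ generated by these
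determinants.

If $\Sigma$ is controllable, the product $h$ of the solid colors vanishes at
all real zeros of $\mathcal J$. Apply Proposition~\ref{p:null} and multiply by
a positive integer that clears all denominators. After writing integer
multiples of squares as repeated squares, we obtain an element
$\mu^2+s_1^2+\cdots+s_r^2$ of $\mathcal J$ with $\mu=h^d$. This gives
\eqref{e:cert}. In the complex case, Hilbert's Nullstellensatz gives
$wh^d\in\mathcal J$ in the same way.
\end{IEEEproof}

\begin{example}\label{ex:cert}
For $\Sigma_1$ we have
\[
\begin{bmatrix}-\lambda&0&c\\ c&g-\lambda&g\end{bmatrix}
\begin{bmatrix}c\\ g\\ \lambda\end{bmatrix}=(c^2+g^2)\,e_2 .
\]
Thus $z^TH=0$ implies $z_2=0$, and the last column then gives $z_1=0$. So
$\Sigma_1$ is controllable. On the other hand, $\det[B\;\;AB]=c(c^2+g^2)$
vanishes for the complex valuation $c=1$, $g=\ii$.
\end{example}

Applying Proposition~\ref{p:etr} directly gives a time bound that is
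exponential in the total number of colors. We now show that the rectangular
colors can be handled by linear algebra.

Let $\F$ be $\R$ or $\C$. Consider the matrices
\begin{equation}\label{e:fam}
M_0+\sum_{a\in\mathcal R}t_au_av_a^T ,
\end{equation}
where $M_0\in\F^{p\times q}$, $u_a\in\R^p$ and $v_a\in\R^q$ are given. Each
index $a$ in the finite set $\mathcal R$ is solid or dashed. The $t_a$ range
over $\F$, with $t_a\neq0$ for solid $a$. For $K\subseteq\mathcal R$, let
$L(K)$ be the space of all $(z,w)\in\F^p\times\F^{\mathcal R}$ such that
\[
z^TM_0+\sum_{a\in\mathcal R}w_av_a^T=0,\qquad z^Tu_a=w_a=0\ \ (a\in K).
\]
The \emph{closure procedure} is as follows.
\begin{enumerate}
\item Start with $K=\emptyset$.
\item Add an index $a\notin K$ to $K$ if $z^Tu_a$ vanishes on $L(K)$, or if $a$
is solid and $w_a$ vanishes on $L(K)$. Repeat this as long as possible.
\item The procedure \emph{succeeds} if $z$ vanishes on the final space $L(K)$.
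\end{enumerate}
It is related to the zero extension rule described in
\cite[Section II-D]{JTBC}, and to the rank theory of \cite{BHZ} for matrices
whose variables are unrestricted and confined to single columns.

\begin{defn}
Let $\theta$ be the vector of nonrectangular colors of $\Sigma$. Write $H$ in
the form \eqref{e:fam}, with $\mathcal R$ the set of rectangular colors and
$M_0=H_0(\theta,\lambda)$. We say that $\Sigma$ \emph{passes the closure test}
if the procedure succeeds over $\C$ for every real valuation of $\theta$ and
every $\lambda\in\C$.
\end{defn}

\begin{thm}\label{t:test}
Let $\Sigma$ be a colored structured system and let $\kappa=\kappa(\Sigma)$.
\begin{enumerate}
\item If $\Sigma$ satisfies \eqref{e:old}, then it passes the closure test. If
it passes the closure test, then it is controllable.
\item The closure test can be decided in time $(n+m)^{O(\kappa+1)}$.
\item Passing the closure test is equivalent to controllability in each of the
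following cases:
\begin{enumerate}
\item $\kappa=0$, in which case only $\lambda=0$ and $\lambda=1$ need to be
tested;
\item each diagonal entry of $A$ has a dashed color that appears nowhere else;
\item $\eps(\Sigma)\le1$.
\end{enumerate}
\end{enumerate}
\end{thm}

The proof rests on the following lemma.

\begin{lem}\label{l:clo}
All matrices \eqref{e:fam} have full row rank if and only if the closure
procedure succeeds. In particular, if $M_0$ is real and the rank drops for some
complex choice of the $t_a$, then it drops for some real choice.
\end{lem}

\begin{IEEEproof}
Let $z$ be a left null vector of a matrix \eqref{e:fam}, and put
$w_a=t_az^Tu_a$. Then $(z,w)\in L(\emptyset)$. Moreover, $z^Tu_a=0$ implies
$w_a=0$, and the converse holds for solid $a$. Hence $(z,w)$ stays in $L(K)$
throughout the procedure, and success implies $z=0$.

Suppose that the procedure stops at $K$ without success. By genericity there is
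$(z,w)\in L(K)$ such that $z\ne0$, $z^Tu_a\neq0$ for all $a\notin K$, and
$w_a\ne0$ for all solid $a\notin K$. Put $t_a=w_a/(z^Tu_a)$ for $a\notin K$ and
$t_a=1$ for $a\in K$. These values are allowed, and $z$ is a left null vector
of the resulting matrix.

If $M_0$ is real, the procedure only compares ranks of real matrices. Its
outcome is then the same over $\R$ and over $\C$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{t:test}]
1) A system that passes is controllable by Lemma~\ref{l:clo} and the Hautus
test. Suppose that the procedure fails at $(\theta,\lambda)$, so that $H$ loses
rank for some complex values of the rectangular colors. If $\lambda=0$,
Lemma~\ref{l:clo} gives a real valuation for which $[A\;\;B]$ loses rank. If
$\lambda\neq0$, take $M_0=H_0(\theta,0)$ and treat the $n$ diagonal terms
$-\lambda$ as values of $n$ further solid parameters. The lemma gives a real
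valuation and a real nonsingular diagonal matrix $D$ for which $[A+D\;\;B]$
loses rank. This matrix has the pattern $[\bar A\;\;B]$. In both cases
\eqref{e:old} fails.

2) Put $N=n+m$ and examine the indices in a fixed order. The procedure computes
polynomially many ranks of matrices of size $O(N^2)$, with entries of degree at
most one in $(\theta,\lambda)$. Each rank can be found by enlarging a
nonsingular submatrix by one row and one column for as long as possible. Thus
the procedure is a binary decision tree of depth $T=N^{O(1)}$. Each node asks
whether a certain minor vanishes at $(\theta,\lambda)$. This minor is an
integer polynomial of degree at most $d=O(N^2)$, and interpolation computes it
in time $N^{O(\kappa+1)}$.

We bound the number of leaves reached by points of $\C^{\kappa+1}$, adapting
the zero-pattern argument of \cite{RBG}. For each such leaf $\ell$, choose a
point $\omega_\ell$ that reaches it. Let $f_\ell$ be the product of the
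polynomials on its path that were found to be nonzero. Order the leaves
lexicographically, with ``zero'' before ``nonzero''. Then
$f_\ell(\omega_\ell)\neq0$. If $\ell'$ precedes $\ell$, the polynomial at which
their paths split divides $f_\ell$ and vanishes at $\omega_{\ell'}$, so
$f_\ell(\omega_{\ell'})=0$. The $f_\ell$ are therefore linearly independent.
Their degrees are at most $Td$, so there are at most $(Td+1)^{\kappa+1}$ of
them.

Now search the tree from its root, entering a node only if it is reached by
some real valuation of $\theta$ and some $\lambda\in\C$. This is a question in
the $\kappa+2$ real variables $\theta$, $\operatorname{Re}\lambda$,
$\operatorname{Im}\lambda$, and Proposition~\ref{p:etr} answers it in time
$N^{O(\kappa+1)}$. At most $(T+1)(Td+1)^{\kappa+1}$ nodes are entered. The
system passes if and only if all leaves that are entered report success.

3) Suppose that the procedure fails at $(\theta,\lambda)$. We show that
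$\Sigma$ is uncontrollable. For $\lambda=0$ this follows from
Lemma~\ref{l:clo}. Case b) reduces to $\lambda=0$, because $-\lambda$ can be
absorbed into the complex values of the diagonal colors.

In cases a) and c), let $\lambda\neq0$. Dividing $H$ by $\lambda$ shows that
the procedure fails for $M_0=H_0(\theta/\lambda,1)$. If $\theta/\lambda$ is
real, Lemma~\ref{l:clo} applies again. This settles a), where $\theta$ is
empty.

It remains to treat $\eps(\Sigma)=\kappa=1$ with $\rho=\theta/\lambda$ nonreal.
The repeated color occupies two positions $(i,j)$ and $(i',j')$ with $i\ne i'$
and $j\neq j'$. Let $z\ne0$ be a left null vector of a matrix \eqref{e:fam}
with $M_0=H_0(\rho,1)$, and put $W(\rho)=[I\;\;H_0(\rho,1)]$. Each column of
$W(\rho)$ is zero or a unit vector up to sign, except for
\[
\rho e_i-e_j\quad\text{and}\quad\rho e_{i'}-e_{j'},
\]
where $e_h=0$ for $h>n$. The entries of these two columns lie in
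$\{0,-1,\rho,\rho-1\}$. A $2\times2$ submatrix of them has no zero entry only
if $(i',j')=(j,i)$, and then its determinant is $\pm(\rho^2-1)$. Hence each
minor of $W$ is the zero polynomial or has all its roots in $\{0,1,-1\}$. So
corresponding sets of columns of $W(\rho)$ and $W(2)$ have equal ranks.

Let $Z$ index the columns of $W(\rho)$ annihilated by $z^T$. No other column
lies in their span, and the same is then true in $W(2)$. By genericity, some
real vector $\tilde z$ annihilates exactly the columns of $W(2)$ indexed by
$Z$. Thus $\tilde z$ has the same support as $z$, and $\tilde z^TH_0(2,1)$ has
the same support as $z^TH_0(\rho,1)$.

Each column of $z^TH=0$ is an equation $\tau+\sum_ht_hz_h=0$. Here $\tau$ is a
component of $z^TH_0$, and the colors $t_h$ appear nowhere else. Over $\R$ as
well as over $\C$, the equation has an allowed solution exactly if $z_h\ne0$
for some dashed $t_h$, or the number of nonzero elements among $\tau$ and the
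$z_h$ with solid $t_h$ is not one. This criterion involves only supports.
Hence $\tilde z^TH=0$ for $\lambda=1$ and some real valuation with $\theta=2$.
\end{IEEEproof}

\begin{example}
For $\Sigma_2$, the space $L(\emptyset)$ is given by
$\lambda z_1=\lambda z_2=w_1$ and $w_2=0$. So $c_2$ is added to $K$, which
gives $z_1+z_2=0$. For $\lambda=1$ this implies $z=0$. For $\lambda=0$ we have
$w_1=0$, so $c_1$ is added as well. Then $z_1=0$, and again $z=0$. By
Theorem~\ref{t:test}, $\Sigma_2$ is controllable.
\end{example}

\section{Color change rule and graph-theoretic conditions}\label{s:graph}
We now turn to a condition that is exact for all colored structured systems.
To the colors of $\Sigma$ we add a solid color $1$ and a dashed color
$\lambda$. A form on $Y$ is then an element of $\Lambda^Y$ whose coefficients
have degree at most one.

The \emph{system graph} $G(\Sigma)$ has $X=\{x_1,\ldots,x_{n+m}\}$ and the
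\emph{state vertices} $Y=\{y_1,\ldots,y_n\}$. Each nonzero entry $(i,j)$ of
$[A\;\;B]$ gives a positive edge $\{x_j,y_i\}$ of its color. In addition,
there is a negative edge $\{x_i,y_i\}$ of color $\lambda$ for each $i\le n$.
Thus $\fm{x_j}=\sum_iH_{ij}y_i$.

\begin{defn}
An \emph{expansion} of a signed colored graph is obtained by finitely many of
the following operations.
\begin{enumerate}
\item \emph{Attachment.} Add vertices $x$ to $X$ and $y$ to $Y$, with
$\fm{x}=y-f$ for some form $f$ on the old set $Y$.
\item \emph{Superposition.} For $x',x''\in X$, possibly equal, add a vertex $x$
with $\fm{x}=\fm{x'}+\fm{x''}$ or $\fm{x}=\fm{x'}-\fm{x''}$.
\item \emph{Duplication along a color $a$.} Add a disjoint copy of the graph.
For each old $y\in Y$, with copy $y'$, add a vertex $x$ with $\fm{x}=y'-ay$.
\end{enumerate}
\end{defn}

None of these operations changes the edges at an existing vertex of $X$.
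The idea of modifying the graph before forcing comes from \cite{JTBC}, and
superposition is modeled on the edge removal used there.

Suppose that each vertex of $Y$ is black or white. Pairs
$(\xi_1,\eta_1),\ldots,(\xi_k,\eta_k)\in X\times Y$ with distinct $\eta_i$ form
a \emph{dissipative block of size $k$} if:
\begin{enumerate}
\item all white neighbors of $\xi_1,\ldots,\xi_k$ are among
$\eta_1,\ldots,\eta_k$;
\item no edge $\{\xi_i,\eta_j\}$ has color $\lambda$;
\item for $i\neq j$, the edges $\{\xi_i,\eta_j\}$ correspond one to one to the
edges $\{\xi_j,\eta_i\}$, with equal colors and opposite signs;
\item the edges $\{\xi_i,\eta_i\}$ that are present, taken over all $i$, have
one common solid color and one common sign.
\end{enumerate}
Some of the $\eta_i$ may be black. The \emph{color change rule} is the
following.
\begin{enumerate}
\item At the start, every vertex of $Y$ is white.
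\item In a dissipative block, each $\eta_i$ adjacent to its partner $\xi_i$
turns black. This is done as long as a new black vertex results.
\end{enumerate}
A block remains dissipative when more vertices turn black, so the outcome does
not depend on the order of the steps. For blocks of size one we recover, apart
from multiple edges, the zero forcing rule of \cite{JWTC}. Our main result is
the following.

\begin{thm}\label{t:main}
Let $\Sigma$ be any colored structured system.
\begin{enumerate}
\item $\Sigma$ is controllable if and only if $G(\Sigma)$ has an expansion in
which all state vertices turn black.
\item $(A,B)$ is controllable for every complex valuation if and only if this
can be achieved with blocks of size one.
\end{enumerate}
\end{thm}

The proof turns the identity \eqref{e:cert} into a dissipative block. Reading
such identities as formal proofs is familiar from proof complexity \cite{GV}.
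We first show that the operations can carry out polynomial arithmetic.

\begin{lem}\label{l:span}
Let $G=(X,Y,E)$ be a signed colored graph. If a form $f$ on $Y$ equals
$\sum_{x\in X}r_x\fm{x}$ with $r_x\in\Lambda$, then $f$ occurs in an expansion
of $G$.
\end{lem}

\begin{IEEEproof}
Consider a sequence of duplications along colors other than $1$, and let $\Pi$
be the product of these colors. We claim that there are distinct vertices
$y^\alpha$, for $y\in Y$ and monomials $\alpha$ dividing $\Pi$, such that
$y^1=y$ and the following forms occur:
\begin{itemize}
\item the form $\fm{x}^\alpha$ obtained from $\fm{x}$ by replacing each $y$
with $y^\alpha$, for $x\in X$ and $\alpha\mid\Pi$;
\item the \emph{link} $y^{b\alpha}-by^\alpha$, for $y\in Y$ and colors $b\neq1$
with $b\alpha\mid\Pi$.
\end{itemize}
This is trivial for $\Pi=1$. After a further duplication along $a$, let
$y^\alpha$ be the copy of $y^{\alpha/a}$ whenever $\alpha$ divides $a\Pi$ but
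not $\Pi$. The new links with $b=a$ are created by the duplication. All other
new forms in the list are copies of old ones. This proves the claim.

Choose $d\ge1$ larger than the degrees of all $r_x$, and duplicate $d$ times
along every color other than $1$. Write $r_x=\sum_\alpha r_{x\alpha}\alpha$ and
consider
\[
f-\sum_{x,\alpha}r_{x\alpha}\fm{x}^\alpha .
\]
This form involves only vertices $y^\alpha$ with $\deg\alpha<d$. The
substitution $y^\alpha\mapsto\alpha y$ sends it, and every link, to zero. By
adding integer multiples of links we replace each symbol $by^\alpha$ with
$y^{b\alpha}$. The result is an integer combination of vertices $y^\alpha$ that
the substitution sends to zero, so it is zero. Hence $f$ is an integer
combination of forms that occur, and superposition produces it.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{t:main}]
We begin with the `if' parts. Fix a valuation and $\lambda\in\C$, and let
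$z^TH=0$. Assigning the value $z_i$ to $y_i$ makes all forms of $G(\Sigma)$
vanish. This assignment extends to any expansion in such a way that all
occurring forms vanish. Indeed, in an attachment we give $y$ the value of $f$,
and in a duplication we give $y'$ the value of $ay$.

We show by induction that black vertices have value zero. Take a dissipative
block, and let $\zeta\in\C^k$ hold the values of the $\eta_i$. Let $Q_{ij}$ be
the value of the coefficient of $\eta_j$ in $\fm{\xi_i}$. The first condition
on a block gives $Q\zeta=0$, and the second shows that $Q$ is real. The other
two give $Q+Q^T=\gamma D$, where $\gamma\neq0$ and $D$ is diagonal, with
$D_{ii}$ the number of edges $\{\xi_i,\eta_i\}$. Therefore
\[
\gamma\sum_iD_{ii}|\zeta_i|^2=2\operatorname{Re}(\zeta^*Q\zeta)=0,
\]
and $\zeta_i=0$ whenever $D_{ii}>0$. So if all state vertices turn black, then
$z=0$. For a block of size one that colors $\eta_1$, the number $Q_{11}$ is
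nonzero also for complex valuations. This proves both `if' parts.

Now let $\Sigma$ be controllable. Take \eqref{e:cert}, put $s_0=\mu$ and
$\sigma=\sum_{t=0}^rs_t^2$, and fix a state vertex $y$. Then $\sigma y$ is a
$\Lambda$-linear combination of the forms $\fm{x_j}$. Let $\alpha$ and $\beta$
range over the monomials in $c,g$ of degree at most $\max_t\deg s_t$, and write
$s_t=\sum_\alpha s_{t\alpha}\alpha$. For each $\alpha\neq1$, fix a
factorization $\alpha=a_\alpha\alpha^-$ in which $a_\alpha$ is one of the
colors of $\Sigma$.

Put $v_1=y$. We introduce new vertices $u_t$ for $0\le t\le r$ and
$v_\alpha,p_\alpha$ for $\alpha\neq1$, and the forms
\begin{align*}
P_\alpha&=v_\alpha-a_\alpha v_{\alpha^-}\qquad(\alpha\neq1),\\
U_t&=u_t-\sum_\alpha s_{t\alpha}v_\alpha,\\
V_\alpha&=-p_\alpha+\sum_ts_{t\alpha}u_t
+\sum_{\beta:\,\beta^-=\alpha}a_\beta p_\beta .
\end{align*}
In $V_1$ the term $-p_1$ is omitted. First attach the $v_\alpha$ with the forms
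$P_\alpha$, in order of increasing degree. Next attach the $u_t$ with the forms
$U_t$. Finally attach the $p_\alpha$ with the forms $-V_\alpha$, for
$\alpha\neq1$, in order of decreasing degree.

We compute modulo the $\Lambda$-span of the forms that now occur. We have
$v_\alpha\equiv\alpha y$, and hence $u_t\equiv s_ty$. The vertices $p_\beta$
cancel in $\sum_\alpha\alpha V_\alpha$, so
\[
V_1\equiv\sum_\alpha\alpha V_\alpha=\sum_ts_tu_t\equiv\sigma y\equiv0 .
\]
By Lemma~\ref{l:span}, all $V_\alpha$, including $V_1$, occur in a further
expansion.

Identify these forms with vertices of $X$ that carry them. We claim that the
pairs
\[
(V_\alpha,v_\alpha),\qquad(U_t,u_t),\qquad(P_\beta,p_\beta)
\]
form a dissipative block. All neighbors lie in the block, and $\lambda$ does
not appear. The edges between nonpartners match as follows:
\begin{itemize}
\item $s_{t\alpha}u_t$ in $V_\alpha$ with $-s_{t\alpha}v_\alpha$ in $U_t$;
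\item $-p_\beta$ in $V_\beta$ with $v_\beta$ in $P_\beta$;
\item $a_\beta p_\beta$ in $V_{\beta^-}$ with $-a_\beta v_{\beta^-}$ in
$P_\beta$.
\end{itemize}
The only edges between partners are the positive edges of color $1$ from $U_t$
to $u_t$. This proves the claim, and all $u_t$ turn black.

Blocks of size one finish the coloring. The form $U_0=u_0-v_\mu$ turns $v_\mu$
black. If $\alpha\ne1$ divides $\mu$, then $a_\alpha$ is solid, so $P_\alpha$
turns $v_{\alpha^-}$ black once $v_\alpha$ is black. Descending from $\mu$, we
reach $v_1=y$. Repeating the construction for each state vertex proves 1).

For 2), Proposition~\ref{p:cert} shows that $w\mu y$ is a $\Lambda$-linear
combination of the $\fm{x_j}$. Attach only the $v_\alpha$, for
$\deg\alpha\le\deg\mu$. By Lemma~\ref{l:span}, the form $wv_\mu$ occurs in an
expansion. It turns $v_\mu$ black by a block of size one, and we descend as
before.
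\end{IEEEproof}

\begin{example}
In $G(\Sigma_1)$, attach $u$ and $v$ with the forms $u-cy_2$ and $v-gy_2$. By
Example~\ref{ex:cert} and Lemma~\ref{l:span}, the form $cu+gv$ occurs in an
expansion. Pairing these three forms with $u$, $v$ and $y_2$ gives a
dissipative block with
\[
Q=\begin{bmatrix}1&0&-c\\0&1&-g\\ c&g&0\end{bmatrix}.
\]
Hence $u$ and $v$ turn black. Then $u-cy_2$ turns $y_2$ black, and
$\fm{x_3}=cy_1+gy_2$ turns $y_1$ black.
\end{example}

\begin{remark}
The rule of \cite{JTCC} uses only submatrices that are nonsingular for all
complex values \cite[Theorem 11]{JTCC}. Every system that it certifies is
therefore controllable for all complex valuations, and is already covered by
blocks of size one. The system $\Sigma_1$ shows that larger blocks are needed
over the reals.
\end{remark}

\section{Complexity of verifying controllability}\label{s:cx}
By Theorem~\ref{t:test}, controllability can be decided in polynomial time if
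$\eps(\Sigma)\le1$ or $\kappa(\Sigma)=0$. The same holds for the
leader/follower networks of \cite{JTBC} when $\kappa(\Sigma)$ is bounded. In
these networks the diagonal is as in case b), all other nonzero entries are
solid, and the inputs act on distinct single states. The next theorem shows
what happens beyond these three cases.

\begin{thm}\label{t:hard}
Deciding controllability of a colored structured system $\Sigma$ is
\begin{enumerate}
\item coNP-complete for systems with $\eps(\Sigma)\le\eps$, for every fixed
$\eps\ge2$;
\item $\forall\R$-complete in general, and also for systems with only one
repeated color, which have $\kappa(\Sigma)\le1$;
\item $\forall\R$-complete for leader/follower networks.
\end{enumerate}
\end{thm}

For the first two parts we force the uncontrollable eigenvalue to be nonreal,
so that the components of its eigenvector become vectors in a real plane. Let
$n\ge4$, and let $a$ and $b$ be solid colors, possibly equal. Put
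\[
A_{21}=A_{32}=a,\qquad B_{11}=B_{31}=b .
\]
Give new dashed colors to $A_{1j}$ and $A_{2j}$ for $3\le j\le n$, and new
solid colors to $A_{j+1,j}$ for $3\le j<n$. Each new color is used once. Every
further column of $B$ is of one of two kinds. A \emph{span column} has a new
solid color in a row $h$ and new dashed colors in the rows of a set
$J\not\ni h$. A \emph{sum column} has the color $a$ in the rows of a set $J$.
All remaining entries are zero.

\begin{lem}\label{l:frame}
Such a system is uncontrollable if and only if some $z\in\C^n$ with
$(z_1,z_2,z_3)=(1,\ii,-1)$ satisfies $z_h\in\spn\{z_j:j\in J\}$ for each span
column and $\sum_{j\in J}z_j=0$ for each sum column.
\end{lem}

\begin{IEEEproof}
Let $z^TH=0$ with $z\ne0$. Then
\[
az_2=\lambda z_1,\qquad az_3=\lambda z_2,\qquad z_1+z_3=0 .
\]
If $z_1=0$, then $z_2=z_3=0$, and columns $3,\ldots,n-1$ successively give
$z=0$. So we may take $z_1=1$. Then $z_2^2=z_3=-1$, and after complex
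conjugation, if necessary, $z_2=\ii$. The further columns of $B$ give the
stated conditions.

Conversely, given such a $z$, take $\lambda=\ii$ and set all solid colors to
$1$. For $j\ge3$, let $A_{1j}$ and $A_{2j}$ be the real and imaginary parts of
$\ii z_j-z_{j+1}$, where $z_{n+1}=0$. Then $z^TA=\ii z^T$. By assumption, the
dashed colors of $B$ can be chosen so that $z^TB=0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{t:hard}]
1) Membership in coNP is proved in the Appendix. For hardness we use the
NP-complete problem \textsc{Set Splitting} \cite{GJ}. Given a family of subsets
of a finite set $V$, it asks for a partition of $V$ into two parts such that
every member of the family meets both.

Take $a\neq b$. For each $v\in V$, introduce three components $p_v,q_v,w_v$ of
$z$. By span columns, impose
\[
p_v\in\R z_1,\quad p_v\in\R w_v,\quad q_v\in\R z_2,\quad q_v\in\R w_v
\]
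for each $v\in V$, and
\[
z_1\in\spn\{p_v:v\in S\},\qquad z_2\in\spn\{q_v:v\in S\}
\]
for each member $S$ of the family. This system has $\eps(\Sigma)=2$.

Let $z$ be as in Lemma~\ref{l:frame}. If $p_v$ and $q_v$ were both nonzero,
then $w_v$ would be nonzero, real and purely imaginary. Hence
$\{v:p_v\neq0\}$ and its complement split every $S$. Conversely, given a
splitting, take $(p_v,q_v,w_v)=(1,0,1)$ on one part and $(0,\ii,\ii)$ on the
other. So the system is uncontrollable exactly if a splitting exists.

2) Separating real and imaginary parts in the Hautus test shows membership in
$\forall\R$. For hardness we start from a system of quadratic equations.
Replace each unknown by a difference of two unknowns, move negative terms to
the other side, and add $1$ to both sides. Then evaluate both sides step by
step with auxiliary unknowns, building the coefficients from their binary
expansions. Multiplication by a fresh unknown equal to $1$ serves to copy and
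to equate unknowns. In polynomial time we obtain equations
\begin{equation}\label{e:etr}
t_k=1,\qquad t_j+t_k=t_l,\qquad t_jt_k=t_l,
\end{equation}
with distinct indices in each. They have a real solution if and only if the
original system does, and in that case they have a positive one.

Take $a=b$, so that only this color is repeated. Represent each $t_k$ by a
component of $z$, and impose $t_k\in\R z_1$. The equation $t_k=1$ is the sum
column $t_k+z_3=0$. A relation $u+v=w$ between distinct components is expressed
by the sum columns $u+v+s=0$ and $s+w=0$, with a new component $s$. This
handles the additions in \eqref{e:etr} and lets us use sums in span columns.

For each $k$, introduce a component $t_k'$ with
\[
t_k'\in\R z_2,\qquad t_k+t_k'\in\R(z_1+z_2).
\]
These conditions say that $t_k'=\ii t_k$. As in the classical construction of a
product by similar triangles, the condition
\[
t_j+t_l'\in\R(z_1+t_k')
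\]
reads $t_j+\ii t_l\in\R(1+\ii t_k)$ and is equivalent to $t_jt_k=t_l$. By
Lemma~\ref{l:frame}, the system is uncontrollable exactly if \eqref{e:etr} is
solvable.

3) This part follows the idea of \cite{BFS}. Let $t_1,\ldots,t_r$ be the
unknowns of \eqref{e:etr}. Define a pattern $M$ with rows $0,\ldots,r$ and
solid colors $c_0,\ldots,c_r$ by listing the components of $z^TM$. There is a
component $c_0z_k+c_kz_0$ for each $k\ge1$. For each equation \eqref{e:etr}
there is, according to its type, a component
\[
c_0z_k+c_0z_0,\qquad c_0z_j+c_0z_k+c_lz_0,\qquad c_kz_j+c_lz_0 .
\]
A nonzero left null vector has $z_0\neq0$. Scaling it to $z_0=-1$ gives
$z_k=c_k/c_0$, and the other components vanish exactly if these numbers solve
\eqref{e:etr}. As a solvable system \eqref{e:etr} has a positive solution, $M$
has full row rank if and only if \eqref{e:etr} is unsolvable. Now put
\[
A=\begin{bmatrix}D_1&M\\0&D_2\end{bmatrix},\qquad
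B=\begin{bmatrix}0\\ D_3\end{bmatrix},
\]
where the $D_i$ are diagonal with new colors, dashed in $D_1,D_2$ and solid in
$D_3$. Every left null vector of $H$ has the form $(z,0)$ with $z^TM=0$.
Conversely, every such vector is a left null vector for $D_1=0$ and
$\lambda=0$. Hence this network is controllable exactly if $M$ has full row
rank.
\end{IEEEproof}

\begin{remark}\label{r:size}
A list of operations and blocks can be checked in time polynomial in the number
of vertices and edges of the final graph. By Theorem~\ref{t:hard}, the
expansions in Theorem~\ref{t:main} therefore cannot be bounded polynomially in
size unless $\mathrm{NP}=\mathrm{coNP}$, even if $\eps(\Sigma)=2$. The same
obstacle applies to every exact criterion whose certificates can be checked in
polynomial time.
\end{remark}

\section{Conclusion}\label{s:con}
We have replaced the sufficient condition of \cite{JTCC} by a graph-theoretic
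condition that is necessary and sufficient for all colored structured systems.
We have also given a test that covers the conditions of \cite{JTCC}, runs in
polynomial time for a bounded number of nonrectangular colors, and is exact for
three classes of systems. In terms of the number of equality constraints, the
problem is solvable in polynomial time for at most one, coNP-complete under any
larger fixed bound, and $\forall\R$-complete without a bound.

We have not bounded the size of the expansions, and Remark~\ref{r:size} limits
what can be expected. It is also open whether the closure test can be decided
in time $f(\kappa)(n+m)^{O(1)}$ for some function $f$.

\appendix[Membership in coNP in Theorem~\ref{t:hard}]
\begin{IEEEproof}
Fix $\eps$ and let $\eps(\Sigma)\le\eps$. Call a nonzero entry \emph{tied} if
its color is repeated, and \emph{free} otherwise. There are at most $2\eps$
tied entries. They carry at most $\eps$ colors, which we collect in a vector
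$\vartheta$. Let $S$ be the set of indices in $\{1,\ldots,n\}$ that are the row
or column index of a tied entry, so that $|S|\le4\eps$. Let $J$ be the union of
$S$ and the set of columns containing a tied entry.

Let $H_1$ be $H$ with all free colors set to zero, and put $\tau^T=z^TH_1$. For
$j\in J$, the number $\tau_j$ depends only on $\vartheta$, $\lambda$ and the
$z_h$ with $h\in S$. For $j\notin J$, it equals $-\lambda z_j$ if $j\le n$ and
$0$ otherwise. We call $z_h$ for $h\in S$ and $\tau_j$ for $j\in J$ the
\emph{anchors}.

For column $j$, consider the list consisting of $\tau_j$ and of $z_h$ for each
free entry $(h,j)$. Mark $\tau_j$ and the members that belong to solid entries.
The free colors in this column can be chosen so that $(z^TH)_j=0$ if and only
if the list has a real linear relation with nonzero coefficients at all marked
members. By genericity, this means that each marked member lies in the real
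span of the other members. Call $(\vartheta,\lambda,z)$ a \emph{witness} if
$\vartheta$ is a valuation, $z\ne0$, and this holds for all columns. Then
$\Sigma$ is uncontrollable if and only if a witness exists.

Call $\alpha,\beta\in\C$ \emph{parallel} if
$\operatorname{Im}(\bar\alpha\beta)=0$. A complex number lies in the real span
of others exactly if it is zero, or is parallel to a nonzero one of them, or
two of them are not parallel. So, for a given valuation $\vartheta$, being a
witness depends only on which of the numbers
\begin{equation}\label{e:list}
z_h,\ \lambda z_h\quad(h\notin S)\qquad\text{and the anchors}
\end{equation}
are zero and which pairs of them are parallel. This dependence is expressed by
a Boolean formula of polynomial size.

We claim that if a witness exists, then there are a witness and a number
$\omega\in\C$ such that each $z_h$ with $h\notin S$ is zero or of the form
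\begin{equation}\label{e:nf}
z_h=\lambda^k\zeta,\qquad|k|\le n .
\end{equation}
Here $\zeta$ is an anchor or one of $\omega,\ldots,\omega^n$, and the factor
$\lambda^k$ is omitted if $\lambda=0$.

Take a witness. Form a graph with one node for each nonzero anchor and each
nonzero $z_h$ with $h\notin S$. Join two nodes if their ratio is real or, when
$\lambda\neq0$, a real multiple of $\lambda^{\pm1}$. Choose a root in each
component without an anchor. Following a shortest path to an anchor or a root
$\zeta$ shows that each nonzero $z_h$ with $h\notin S$ is a real multiple of
$\lambda^k\zeta$ with $|k|\le n$. We drop these real factors. This changes
neither the anchors nor the zeros and parallel pairs in \eqref{e:list}.

Next, multiply the $\nu$th component without an anchor by the constant that
turns its root into $\omega^\nu$. Nonzero numbers in \eqref{e:list} that come
from the same component keep their ratio. Those from different components were
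not parallel before. Their new ratio is either unchanged or a nonzero constant
times $\omega^j$ with $j\neq0$. If $\omega$ avoids finitely many lines through
the origin, they remain nonparallel. This proves the claim.

A nondeterministic algorithm now guesses whether $\lambda=0$. For each
$h\notin S$ it guesses either $z_h=0$ or an expression \eqref{e:nf}. The
remaining unknowns are $\vartheta$, $\lambda$, $\omega$, the $z_h$ with
$h\in S$ and, if $\lambda\ne0$, an inverse of $\lambda$. They amount to at most
$9\eps+6$ real variables. The witness condition involves polynomially many
polynomials of degree $O(n)$, with coefficients of polynomial bit length. By
Proposition~\ref{p:etr}, its solvability can be decided in polynomial time.
Hence uncontrollability is in NP.
\end{IEEEproof}

\end{document}
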